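# Nearly Tight Matrix-Vector Bounds for Reaching the Infeasible Central Path in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact infeasible interior-point algorithm of Zhou and Toh for semidefinite programming (SDP) is designed for iterative linear solvers, but its analysis counts only outer iterations. We study the inner work, measured by queries: products with the constraint operator $\mathcal A$, with $\mathcal A^*$, or with $(\mathcal A\mathcal A^*)^{-1}$. All other computation is free, and the worst case is taken over any number of constraints. Let $n$ be the matrix order, and let $\theta\le\nu\le 1$ be the infeasibility and gap parameters of the Zhou–Toh neighborhood. Under their assumptions, and for $n$ and $\sqrt\nu/\theta$ above a constant, finding any point of the neighborhood takes $\Omega(n\min\{n,\sqrt\nu/\theta\})$ queries, even for randomized methods. A deterministic method attains this bound within a factor $O(\ln^{5/2}n)$. Likewise, when a multiple of the identity is primal and dual feasible, reducing the gap by a small factor $\epsilon$ has query complexity $n\min\{n,\epsilon^{-1/2}\}$, within the same factor. This last lower bound holds whether or not the method follows a path.

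**Key Words.** semidefinite programming, infeasible interior point method, inexact search direction, matrix-vector complexity, lower bound.

**AMS subject classifications.** 90C22, 90C51, 90C60

## 1 Introduction

Write $\mathcal S^n$ for the real symmetric matrices of order $n$, with inner product $X\bullet Z=\mathrm{Tr}(XZ)$. Given a surjective linear map $\mathcal A:\mathcal S^n\to\mathbb R^m$, a vector $b$ and a matrix $C$, we consider the SDP

$$\min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\}\tag{1.1}$$

and its dual

$$\max\{b^\top y:\ \mathcal A^*y+Z=C,\ Z\succeq0\}.\tag{1.2}$$

A *solution* is a feasible triple $(X_*,y_*,Z_*)$ with $X_*Z_*=0$. We put $\mathcal A^+=\mathcal A^*(\mathcal A\mathcal A^*)^{-1}$ and $L=\ker\mathcal A$. The orthogonal projectors onto $L$ and $L^\perp$ are $P$ and $P^\perp=\mathcal A^+\mathcal A$.

Since $m$ can be of order $n^2$, the Newton systems of an interior-point method are often too large to form. They are then solved iteratively, using products with $\mathcal A$ and $\mathcal A^*$. Kojima, Shida and Shindoh [6] analyzed errors in the complementarity equation. Zhou and Toh [17] allowed errors in the feasibility equations and retained the $O(n^2\ln(1/\epsilon))$ iteration bound of Zhang's exact method [16]. Their bound says nothing about the number of products. Toh and Kojima [13] reduced that number by spectral preconditioning, and later work [3, 15] gives guarantees for problems with low-rank solutions under regularity assumptions. We ask how small it can be made under the assumptions of [17] alone.

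Lower bounds on matrix-vector products are known for linear equations [1, 4, 9], bilinear saddle-point problems [10] and matrix games [7, 14]. For matrix games, Karmarkar, O'Carroll and Sidford [5] obtained the nearly optimal upper bound $\tilde O(\epsilon^{-2/3})$. These results do not settle our question, because a method may reuse earlier products or avoid a hard Newton system altogether. For an SDP whose central path passes through $I$, Renegar's smoothed scheme [11] finds a feasible point of relative accuracy $\epsilon$ with $\tilde O(n/\epsilon)$ projections. Apart from reading all of $\mathcal A$, this is the best earlier bound we know in that setting, and we know of no matching lower bound.

In this paper we answer the question up to logarithmic factors, in the query model of Section 2. The lower bounds below require $n$ to be large and $\theta/\sqrt\nu$, or $\epsilon$, to be below a constant.

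1. Reaching the neighborhood of [17] at parameters $(\theta,\nu)$ takes $\Omega(n\min\{n,\sqrt\nu/\theta\})$ queries, even if $\mathcal A\mathcal A^*=I$ and both problems are strictly feasible (Theorem 4.1). No choice of search direction, step length, error tolerance or matrix-free preconditioner avoids this cost.
2. The algorithm of [17] reduces infeasibility and gap at rates $\eta_1\ge\eta_2$. Every matrix-free implementation needs $\Omega(n\min\{n,\epsilon^{1/2-\eta_1/\eta_2}\})$ queries to reach $\nu\le\epsilon$ (Corollary 4.1).
3. From a feasible start $X=Z=\rho I$, every matrix-free method needs $\Omega(n\min\{n,\epsilon^{-1/2}\})$ queries to reduce the gap by a factor $\epsilon$ (Theorem 4.2).
4. The bounds in 1 and 3 are attained within a factor $O(\ln^{5/2}n)$ (Theorem 5.1 and Corollary 5.1). In particular, with accuracy measured against the initial gap, the query count $\tilde O(n/\epsilon)$ improves to $\tilde O(n/\sqrt\epsilon)$.

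The upper bound concerns queries only. Our algorithm solves convex subproblems exactly, and we make no claim about its running time.

Two ideas are borrowed. The lower bounds use the hidden random matrix method [1, 2, 4], and reductions from linear equations were used for matrix games in [14]. The upper bound charges queries to a Frobenius norm in a moving scaling and pays for the movement with an entropy, which is the strategy of [5]. What we add are the two SDP constructions of Section 4 and a primal-dual relaxation of the barrier problem for which that accounting gives geometric convergence.

Section 2 recalls the neighborhood and defines the model. Section 3 treats a search problem on a random subspace, and Section 4 embeds it in SDPs. Section 5 gives the algorithm and its complexity, based on a lemma proved in Section 6. Section 7 lists what remains open.

We use $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. For $W\in\mathcal S^n$ we put $|W|=(W^2)^{1/2}$. The symbol $\tilde O$ hides logarithmic factors. Standard facts (A1)–(A4) are collected in the Appendix.

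## 2 Infeasible Centers and the Query Model

Fix $\gamma_1,\gamma_2\in(0,1)$ and a starting point $(\rho I,y_0,\rho I)$ with $\rho>0$. Its residuals are

$$R_0^p=\rho\mathcal AI-b,\qquad R_0^d=\mathcal A^*y_0+\rho I-C.$$

For $0<\theta\le\nu\le1$, a point $(\theta,\nu,X,y,Z)$ lies in the neighborhood $\mathcal N$ of [17] if $X,Z\succ0$ and

$$\begin{aligned}
&\mathcal AX-b=\theta(R_0^p+\xi), &&\|\mathcal A^+\xi\|\le\gamma_1\rho,\\
&\mathcal A^*y+Z-C=\theta(R_0^d+\zeta), &&\|\zeta\|\le\gamma_1\rho,\\
&\|Z^{1/2}XZ^{1/2}-\nu\rho^2I\|\le\gamma_2\nu\rho^2.
\end{aligned}\tag{2.1}$$

Zhou and Toh assume that some solution satisfies

$$X_*\preceq(1-\gamma_1)\rho I,\qquad Z_*\preceq(1-\gamma_1)\rho I,\tag{2.2}$$

$$\mathrm{Tr}X_*+\mathrm{Tr}Z_*\le n\rho.\tag{2.3}$$

Since $X_*Z_*=0$, (2.2) implies (2.3). Their iterates stay in $\mathcal N$, start from $\theta_0=\nu_0=1$, and obey

$$\theta_{k+1}=(1-\alpha_k\eta_1)\theta_k,\qquad\nu_{k+1}=(1-\alpha_k\eta_2)\nu_k,\tag{2.4}$$

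where $\alpha_k\in[0,1]$, $0<\eta_2\le\eta_1\le1$ and $\eta_2<1$. We use nothing else about their algorithm.

A *matrix-free method* is given $n,m,b,C$, the starting point and all parameters. It learns about $\mathcal A$ only through *queries*, each returning $\mathcal AX$, $\mathcal A^*y$ or $(\mathcal A\mathcal A^*)^{-1}y$ for an argument of its choice. It may be adaptive and randomized, and all other computation is exact and free. One application of $P$ costs three queries. The $m\le n^2$ queries $\mathcal A^*e_i$ reveal the whole problem.

Our first lower bound holds for a much larger target than $\mathcal N$. Define

$$\Delta_p(X)=\min\{\|E\|_2:\mathcal A(X-E)=b\},\qquad\Delta_d(Z)=\min\{\|E\|_2:Z-E\in C+L^\perp\}.$$

We call a pair $X,Z\succ0$ *$(\theta,\nu)$-interior* if

$$\Delta_p(X)\le\theta\rho,\qquad\Delta_d(Z)\le\theta\rho,\qquad\lambda_{\min}(XZ)\ge\nu\rho^2.$$

**Lemma 2.1** *If (2.2) holds and $(\theta,\nu,X,y,Z)\in\mathcal N$, then $(X,Z)$ is $(2\theta,(1-\gamma_2)\nu)$-interior.*

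**Proof.** Take $E=\theta(\rho I-X_*+\mathcal A^+\xi)$ for $\Delta_p$ and $E=\theta(\rho I-Z_*+\zeta)$ for $\Delta_d$. Both have spectral norm at most $2\theta\rho$. The eigenvalue bound follows from the last line of (2.1). □

For the upper bound we normalize the center with parameters $(\theta,\nu)$. Put

$$b_\theta=b+\theta R_0^p,\qquad C_\theta=C+\theta R_0^d,\qquad F=\frac{\mathcal A^+b_\theta+PC_\theta}{\rho\sqrt\nu},\qquad T=\frac{2n\sqrt\nu}{\theta}.\tag{2.5}$$

Note that $T\ge2n$. The next lemma is the usual trace estimate, as in [16] and [17, Lemma 2.2].

**Lemma 2.2** *If (2.3) holds and $0<\theta\le\nu\le1$, there are $\hat X,\hat Z\succ0$ with*

$$\hat X\in F+L,\qquad\hat Z\in F+L^\perp,\qquad\hat X\hat Z=I,\qquad\mathrm{Tr}\hat X+\mathrm{Tr}\hat Z\le T.$$

*Moreover, $\|F\|\le T$.*

**Proof.** The matrices $\tilde X=(1-\theta)X_*+\theta\rho I$ and $\tilde Z=(1-\theta)Z_*+\theta\rho I$ are strictly feasible for the data $(b_\theta,C_\theta)$. By (A1), these data have a feasible pair with $XZ=\nu\rho^2I$. From $(X-\tilde X)\bullet(Z-\tilde Z)=0$ and (2.3),

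$$\theta\rho(\mathrm{Tr}X+\mathrm{Tr}Z)\le X\bullet\tilde Z+\tilde X\bullet Z=X\bullet Z+\tilde X\bullet\tilde Z\le(\nu+\theta)n\rho^2\le2\nu n\rho^2.$$

Divide $X$ and $Z$ by $\rho\sqrt\nu$ to obtain $\hat X$ and $\hat Z$. Finally, $F=P^\perp\hat X+P\hat Z$ gives $\|F\|\le\|\hat X\|+\|\hat Z\|\le T$. □

## 3 A Hidden Subspace

Write the vectors of $\mathbb R^{2d+1}$ as $(t,u,v)$, with $t\in\mathbb R$ and $u,v\in\mathbb R^d$. Call such a vector *steep* if $|t|>10\sqrt d\,\|v\|$. For a subspace $S$, let $P_S$ be its orthogonal projector.

**Lemma 3.1** *Let $S$ be a uniformly random subspace of $\mathbb R^{2d+1}$ of dimension $d+1$.*

*(a) With probability at least $0.92$, $S$ contains a vector $(1,u_0,0)$ with $\|u_0\|\le10\sqrt d$.*

*(b) Suppose a randomized procedure applies $P_S$ to $k\le d/50$ adaptively chosen vectors. Then the span of the answers contains a steep vector with probability at most $1/4$.*

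**Proof.** (a) Almost surely $S\cap\{v=0\}$ is a line. Its distribution is invariant under orthogonal maps of $\{v=0\}$, so it is distributed as the span of a standard Gaussian vector $(g_0,g)\in\mathbb R^{1+d}$. The density of $|g_0|$ is at most $\sqrt{2/\pi}$. Hence

$$\Pr\big(\|g\|>10\sqrt d\,|g_0|\big)\le\sqrt{2/\pi}\ \frac{\mathbb E\|g\|}{10\sqrt d}\le0.08.$$

(b) We may fix the random choices of the procedure and assume $k\ge1$. We compare the given distribution with the one in which $S$ is uniform of dimension $d$.

In the second case $S^\perp$ has dimension $d+1$. By (a), with $u$ and $v$ exchanged, it contains a vector $(1,0,v_0)$ with $\|v_0\|\le10\sqrt d$ with probability at least $0.92$. When this happens, every $(t,u,v)\in S$ has $t=-v_0^\top v$, so $S$ contains no steep vector. The event in (b) depends only on the answers. It therefore suffices to show that the two distributions of the answers are within total variation distance $0.17$.

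Let $V_i$ be the span of the first $i$ arguments and answers. It is invariant under $P_S$, and the answers determine $P_S$ on it. We may thus assume that the next argument is a unit vector $x\perp V_i$; this normalization can only enlarge the span of the answers.

We claim that almost surely $\dim V_i=2i$ and $\dim(S\cap V_i)=i$, and that given the first $i$ answers, $S\cap V_i^\perp$ is uniform in $V_i^\perp$. This holds for $i=0$. If it holds for $i$, then

$$P_Sx=\lambda x+\sqrt{\lambda(1-\lambda)}\,x',$$

where $x'$ is a uniform unit vector in $V_i^\perp\cap x^\perp$, independent of $\lambda=\|P_Sx\|^2$. With $a=(d-i)/2$, the law of $\lambda$ is $\mathrm{Beta}(a+\frac12,a)$ if $\dim S=d+1$, and $\mathrm{Beta}(a,a+\frac12)$ if $\dim S=d$. Since $0<\lambda<1$ almost surely, $V_{i+1}$ gains one direction in $S$ and one in $S^\perp$. The new conditional law of $S$ is invariant under all orthogonal maps that fix $V_{i+1}$ pointwise. This proves the claim.

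The ratio of the two Beta densities is $\sqrt{\lambda/(1-\lambda)}$. By Jensen's inequality, the conditional Kullback–Leibler divergence of one answer is

$$\frac12\,\mathbb E\ln\frac\lambda{1-\lambda}\le\frac12\ln\mathbb E\frac{\lambda}{1-\lambda}=\frac12\ln\frac{a+1/2}{a-1}\le\frac3{2(d-i-2)}\le\frac2d,$$

where we used $i+2\le2k\le d/25$. By the chain rule the total divergence is at most $1/25$. By (A2) the total variation distance is at most $\sqrt{1/50}<0.15$. □

The next lemma shows that a random orthonormal system of constraints reveals no more than its projector.

**Lemma 3.2** *Given $L$ of known dimension, let $\mathcal A^*$ be a uniformly random isometry of $\mathbb R^m$ onto $L^\perp$. Any $q$ adaptive queries can be simulated, with the correct joint distribution, by $q$ applications of $P$.*

**Proof.** Here $\mathcal A\mathcal A^*=I$, so only two kinds of query matter. We sample $\mathcal A$ as it is needed. Maintain orthonormal vectors $y_1,\dots,y_i$ and their images $B_1,\dots,B_i\in L^\perp$. Given these, $\mathcal A^*$ is a uniform isometry between the two orthogonal complements.

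Suppose a query $\mathcal A^*y$ has a nonzero component orthogonal to the $y_j$. Normalize that component to get $y_{i+1}$. Obtain $B_{i+1}$ by orthonormalizing $P^\perp G$ against the $B_j$, where $G$ is a fresh standard Gaussian element of $\mathcal S^n$.

For a query $\mathcal AX=\mathcal AP^\perp X$, compute $P^\perp X$. If it has a nonzero component orthogonal to the $B_j$, normalize that component to get $B_{i+1}$. Choose $y_{i+1}$ as a uniform unit vector orthogonal to the $y_j$.

In both cases the answer is then determined by linearity. □

## 4 Lower Bounds

**Theorem 4.1** *Let $n\ge6$, and let $\theta,\nu>0$ satisfy $\omega:=\sqrt\nu/\theta\ge80$. Consider the SDPs of order $n$ with $\mathcal A\mathcal A^*=I$ that are primal and dual strictly feasible and for which $\rho=1$ is the least value satisfying (2.2). Suppose a matrix-free method makes at most $q$ queries and, on each such SDP, returns a $(\theta,\nu)$-interior pair with probability at least $1/2$. Then*

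$$q\ge10^{-5}\,n\min\{n,\omega\}-3.\tag{4.1}$$

**Theorem 4.2** *Let $n\ge6$ and $\omega:=\epsilon^{-1/2}\ge80$. Consider the SDPs of order $n$ with $\mathcal A\mathcal A^*=I$ for which $(I,0,I)$ is feasible, and let $\mathrm{val}$ denote the optimal value. Suppose a matrix-free method makes at most $q$ queries and, on each such SDP, returns with probability at least $1/2$ a matrix satisfying*

$$X\succeq0,\qquad\Delta_p(X)\le\epsilon,\qquad C\bullet X\le\mathrm{val}+\epsilon n.\tag{4.2}$$

*Then (4.1) holds.*

Both proofs use the same embedding. Put

$$s=\lfloor n/6\rfloor,\qquad r=\min\{s,\lfloor\omega/80\rfloor\},\qquad d=rs.$$

Then $s\ge n/12$ and $r\ge\min\{n,\omega\}/160$, so $d/50\ge10^{-5}n\min\{n,\omega\}$. It is therefore enough to rule out $q+3\le d/50$.

Identify $\mathbb R^d$ with the $s\times r$ matrices, and define

$$[u]=\frac1{\sqrt2}\begin{pmatrix}0&u^\top\\u&0\end{pmatrix}\in\mathcal S^{r+s}.$$

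This matrix has norm $\|u\|$, rank at most $2r$, and a spectrum symmetric about zero. Consequently

$$\mathrm{Tr}\,|[u]|\le\sqrt{2r}\,\|u\|,\qquad\text{and}\qquad aI+[u]\succeq0\ \Longrightarrow\ \|u\|\le a\sqrt{2r}.\tag{4.3}$$

Let $\mathcal W\subset\mathcal S^{r+s}$ be the space of block diagonal matrices with blocks of orders $r$ and $s$. It contains $|[u]|$ and is orthogonal to every $[u]$.

For $X\in\mathcal S^n$, let $X^{(1)},\dots,X^{(4)}$ be its diagonal blocks of orders $r+s$, $r+s$, $s$ and $n-2r-3s\ge1$. For $\beta\ne0$ define

$$J_\beta(t,u,v)=\mathrm{diag}\Big([u],\ [v],\ \frac{\beta t}{\sqrt s}I,\ 0\Big).$$

Fix $\beta$, a subspace $L_0\subset\{\mathrm{diag}(W,W',0,0):W,W'\in\mathcal W\}$, a diagonal matrix $\bar X$, and $C$. Draw $S$ as in Lemma 3.1, put $L=L_0+J_\beta(S)$, draw $\mathcal A$ as in Lemma 3.2, and put $b=\mathcal A\bar X$. This defines a random SDP.

We say that $X$ *exposes* $S$ if it has a representation

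$$X=\bar X+X'+J_\beta(t,u,v)+E,\qquad X'\in L_0,\quad(t,u,v)\in S,\tag{4.4}$$

in which

$$t>10\sqrt d\,\|v\|+22\,r\sqrt s\,\|E\|_2.\tag{4.5}$$

**Lemma 4.1** *If $q+3\le d/50$, the output of a method making at most $q$ queries exposes $S$ with probability at most $1/4$.*

**Proof.** We simulate the method using $P_S$. First compute $f=P_Se$, where $e=(1,0,0)$. Almost surely $f\neq0$. Let $S_0=S\cap e^\perp$, whose projector is $P_S-ff^\top/\|f\|^2$. The map $J_1$ is an isometry that agrees with $J_\beta$ on $e^\perp$, and both $e$ and $f$ are orthogonal to $S_0$. Hence

$$L=L_0\oplus J_1(S_0)\oplus\mathbb R\,J_\beta f$$

is an orthogonal sum, and each application of $P$ needs one application of $P_S$. By Lemma 3.2, a further $q+1$ applications generate $b$ and answer all the queries.

For $Y\in\mathcal S^n$, let $u_Y$ and $v_Y$ be $\sqrt2$ times the lower left $s\times r$ parts of $Y^{(1)}$ and $Y^{(2)}$. Given the output $X$, apply $P_S$ once more, to $(0,u_X,v_X)$. If (4.4) holds, the span of the $q+3$ answers contains

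$$tf+P_S(0,u_X,v_X)=(t,u,v)+P_S(0,u_E,v_E).$$

The last term has norm at most $\sigma=2\sqrt r\,\|E\|_2$. Since $(1+10\sqrt d)\sigma\le22r\sqrt s\,\|E\|_2$, condition (4.5) makes this vector steep. Lemma 3.1(b) completes the proof. □

A method as in either theorem succeeds, together with the event of Lemma 3.1(a), with probability at least $0.42>1/4$. It remains to choose $\beta,L_0,\bar X,C$ so that the SDP belongs to the required class and, on that event, every successful output exposes $S$.

**Proof of Theorem 4.1.** Let $\delta=\min\{\theta,(1-\gamma_1)/n\}$, and take

$$\beta=1,\qquad L_0=\{\mathrm{diag}(W,0,0,0):W\in\mathcal W\},\qquad\bar X=\mathrm{diag}(\delta I,\delta I,\delta I,(1-\gamma_1)I),\qquad C=\delta I.$$

The triple $(\bar X,0,C)$ is strictly feasible. The fourth block of every feasible $X$ equals $(1-\gamma_1)I$, so (2.2) fails for $\rho<1$.

The first three blocks form a separate SDP, of order $n'<n$, in which $\delta I$ is primal and dual feasible. By (A1) it has a solution. The identity $(X_*-\delta I)\bullet(Z_*-\delta I)=0$ gives $\mathrm{Tr}X_*+\mathrm{Tr}Z_*=n'\delta\le1-\gamma_1$ for that solution. Appending the blocks $(1-\gamma_1)I$ and $0$ yields a solution of the full problem that satisfies (2.2) with $\rho=1$.

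Now suppose $(1,u_0,0)\in S$ with $\|u_0\|\le10\sqrt d$. The matrix

$$D=\mathrm{diag}\big(\sqrt s\,(|[u_0]|+[u_0]),\ 0,\ I,\ 0\big)$$

is positive semidefinite and lies in $L$. By (4.3), $\mathrm{Tr}D\le10\sqrt2\,rs+s\le16rs$.

Let $(X,Z)$ be $(\theta,\nu)$-interior. Modulo $L^\perp$, the matrix $Z$ equals one of spectral norm at most $\delta+\theta\le2\theta$. Therefore

$$\mathrm{Tr}Z^{(3)}\le D\bullet Z\le32\,\theta rs.$$

From $X\succeq\nu Z^{-1}$ we get $X_{ii}\ge\nu(Z^{-1})_{ii}\ge\nu/Z_{ii}$. By the Cauchy–Schwarz inequality and $\omega\ge80r$,

$$\mathrm{Tr}X^{(3)}\ge\frac{\nu s^2}{\mathrm{Tr}Z^{(3)}}\ge\frac{\omega^2\theta s}{32r}\ge200\,\theta rs.$$

Write $X$ in the form (4.4) with $\|E\|_2\le\theta$. The third block gives $\mathrm{Tr}X^{(3)}\le2\theta s+t\sqrt s$, so $t\ge198\,\theta r\sqrt s$. The second block gives $2\theta I+[v]\succeq0$, so $\|v\|\le2\theta\sqrt{2r}$ by (4.3). The right side of (4.5) is thus at most $51\,\theta r\sqrt s$, and $X$ exposes $S$. ∎

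**Proof of Theorem 4.2.** Take $\beta=-15r$, $\bar X=C=I$, and

$$L_0=\{\mathrm{diag}(W,aI,0,0):W\in\mathcal W,\ \mathrm{Tr}W=0,\ a\in\mathbb R\}.$$

Then $(I,0,I)$ is feasible. The traces of the first and fourth blocks are constant on the feasible set, so every feasible $X$ has

$$C\bullet X=(n-r-2s)+\mathrm{Tr}X^{(2)}+\mathrm{Tr}X^{(3)}.$$

Suppose $(1,u_0,0)\in S$ with $\|u_0\|\le10\sqrt d$. Choose $t=\sqrt s/(15r)$, $u=tu_0$ and $v=0$. By (4.3), $\mathrm{Tr}|[u]|\le s$. With

$$W=|[u]|-\frac{\mathrm{Tr}|[u]|}{r+s}\,I,\qquad a=-1,$$

we obtain a feasible matrix whose second and third blocks vanish. Hence $\mathrm{val}=n-r-2s$.

Now let $X$ satisfy (4.2). Write it in the form (4.4), with $\|E\|_2\le\epsilon$ and $X'=\mathrm{diag}(W,aI,0,0)$. Its first and fourth blocks have total trace at least $\mathrm{val}-\epsilon n$, so

$$\mathrm{Tr}X^{(2)}+\mathrm{Tr}X^{(3)}\le2\epsilon n\le24\,\epsilon s.$$

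Both traces are nonnegative. It follows that $1+a\le25\epsilon$ and $1-15rt/\sqrt s\le25\epsilon$.

The first inequality gives $26\epsilon I+[v]\succeq0$, so $\|v\|\le26\epsilon\sqrt{2r}$. Since $\epsilon\le1/(6400r^2)$, the right side of (4.5) is at most

$$390\,\epsilon r\sqrt s<\frac{\sqrt s}{16r}.$$

The second inequality gives $t\ge(1-25\epsilon)\sqrt s/(15r)>\sqrt s/(16r)$. Thus $X$ exposes $S$. ∎

**Corollary 4.1** *Fix $\gamma_1,\gamma_2,\eta_1,\eta_2$ and put $p=\eta_1/\eta_2$. There are $c,\epsilon_0>0$, depending only on these parameters, with the following property. Let $n\ge6$ and $\epsilon\le\epsilon_0$. Every matrix-free method whose iterates lie in $\mathcal N$ and obey (2.4) needs, in the worst case over SDPs satisfying (2.2), at least*

$$c\,n\min\{n,\epsilon^{1/2-p}\}-3$$

*queries to reach $\nu_k\le\epsilon$.*

**Proof.** Bernoulli's inequality gives $1-\alpha\eta_1\le(1-\alpha\eta_2)^p$, so $\theta_k\le\nu_k^p$. The first iterate with $\nu_k\le\epsilon$ has $\nu_k\ge(1-\eta_2)\epsilon$. By Lemma 2.1 it is $(2\epsilon^p,(1-\gamma_2)(1-\eta_2)\epsilon)$-interior. Apply Theorem 4.1. □

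**Remark 1.** Once $\epsilon\le n^{-2/(2p-1)}$, the bound is of order $n^2$, which is the cost of reading all of $\mathcal A$. For example, with $\eta_1=1$ and $\eta_2=1/2$ this happens at $\epsilon=n^{-2/3}$. The ratio $\eta_1/\eta_2$ does not affect the order of the iteration bound in [17], but it determines the exponent here.

**Remark 2.** Under (2.2), centrality can cost more than approximate optimality. Put $F_0=\mathcal A^+b+PC$ and

$$\mathcal T(W)=(P-P^\perp)(|W|-2F_0).$$

This is the nonexpansive Peaceman–Rachford map. For $X=(|W|+W)/2$ and $Z=(|W|-W)/2$,

$$W-\mathcal T(W)=2P^\perp(X-F_0)-2P(Z-F_0).$$

In particular $X_*-Z_*$ is a fixed point, and its norm is at most $\rho\sqrt n$. By (A4), $O(\sqrt n/\epsilon)$ queries give $X,Z\succeq0$ with $XZ=0$ and $\Delta_p(X),\Delta_d(Z)\le\epsilon\rho$. For fixed small $\epsilon$ this is $O(\sqrt n)$, whereas reaching $\mathcal N$ at $\theta=\nu=\epsilon$ takes $\Omega(n)$ queries. There is no conflict with Theorem 4.2, whose instances satisfy (2.3) but not (2.2).

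## 5 A Nested Subspace Algorithm

We now approximate the pair $\hat U=(\hat X,\hat Z)$ of Lemma 2.2. For $U=(X,Z)$ with $X,Z\succ0$, define

$$g(U)=(X-F)\bullet(Z-F),$$

$$\Psi(U)=F\bullet(X+Z)-\|F\|^2-n-\ln\det X-\ln\det Z.$$

The function $\Psi$ is strictly convex. Since $\Psi+g=\mathrm{Tr}(XZ)-n-\ln\det(XZ)\ge0$, we have

$$\Psi\ge-g,\qquad\Psi(\hat U)=0.\tag{5.1}$$

The algorithm maintains a $P$-invariant subspace $V\subset\mathcal S^n$ that contains $F$ and on which $P$ is known. It enforces only the equations that can be tested on $V$:

$$\mathcal C(V)=\big\{(X,Z):\ X,Z\succ0,\ \ \mathrm{Tr}X+\mathrm{Tr}Z\le T,\ \ X-F\perp P^\perp V,\ \ Z-F\perp PV\big\}.$$

This convex set contains $\hat U$ and shrinks as $V$ grows. Progress is measured by

$$e(V)=-\min_{\mathcal C(V)}\Psi.$$

By (5.1) and $\|F\|\le T$, we have $0\le e(V)\le4T^2$. To keep the minimizers from moving too much, we add a small multiple of the entropy function

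$$H(U)=\mathrm{Tr}(X\ln X-X+I)+\mathrm{Tr}(Z\ln Z-Z+I).$$

On $\mathcal C(V)$ it satisfies $0\le H\le T\ln T+2n\le h$, where $h=T(1+\ln T)$.

**Algorithm.** Compute $F$ and $PF$ from (2.5). Set $V=\mathrm{span}\{F,PF\}$ and $\tau=4T^2$. Repeat the following *phase*.

- Put $V_0=V$ and $\Phi=\Psi+\dfrac\tau{4h}H$.
- For $j=0,1,\dots$, let $U_j=(X_j,Z_j)$ minimize $\Phi$ over $\mathcal C(V_j)$. Compute $PX_j$ and $PZ_j$, and put
$$V_{j+1}=V_j+\mathrm{span}\{X_j,Z_j,PX_j,PZ_j\}.$$
Leave this loop as soon as $g(U_j)\le\tau/4$.
- If $\tau\le\gamma_2^2/(4T^4)$, stop and return $X=F+P(X_j-F)$ and $Z=F+P^\perp(Z_j-F)$. Otherwise replace $V$ by $V_{j+1}$ and $\tau$ by $\tau/2$.

The minimizers exist because $\mathcal C(V)$ is bounded and $\Psi$ tends to infinity as $X$ or $Z$ becomes singular. Finding them requires no queries.

**Theorem 5.1** *Suppose (2.3) holds and $0<\theta\le\nu\le1$, and let $T=2n\sqrt\nu/\theta$. With*

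$$O\big(T\ln^{3/2}T\,\ln(T/\gamma_2)\big)$$

*queries, the algorithm yields a point $(\theta,\nu,X,y,Z)\in\mathcal N$ with $\xi=0$ and $\zeta=0$. The implied constant is absolute.*

The theorem rests on the following lemma, which is proved in Section 6.

**Lemma 5.1** *A phase that starts with $e(V)\le\tau$ ends at an index $j=O(T\ln^{3/2}T)$, and then*

$$e(V_{j+1})\le\tau/2,\qquad\|X_j-\hat X\|^2+\|Z_j-\hat Z\|^2\le T^2\tau.$$

**Proof of Theorem 5.1.** By Lemma 5.1 and induction, every phase starts with $e(V)\le\tau$. There are $O(\ln(T/\gamma_2))$ phases, and each inner step makes six queries. This gives the stated count.

The returned matrices are the orthogonal projections of $X_j$ and $Z_j$ onto $F+L$ and $F+L^\perp$. Their distances from $\hat X$ and $\hat Z$ are therefore at most $\delta=T\sqrt\tau\le\gamma_2/(2T)$. Since $\hat X=\hat Z^{-1}\succeq I/T$, and likewise $\hat Z\succeq I/T$, both are positive definite. By (A3),

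$$\|Z^{1/2}XZ^{1/2}-I\|\le\|XZ-I\|\le\delta(\|\hat X\|_2+\|\hat Z\|_2)+\delta^2\le\delta T+\delta^2\le\gamma_2.$$

Multiply $X$ and $Z$ by $\rho\sqrt\nu$, and then set $y=(\mathcal A\mathcal A^*)^{-1}\mathcal A(C_\theta-Z)$. The resulting point satisfies (2.1) with $\xi=0$ and $\zeta=0$. ∎

**Corollary 5.1** *Fix $\gamma_1$ and $\gamma_2$. In each of the following problems, $O(n\min\{n,\omega\}\ln^{5/2}n)$ queries suffice deterministically for $n\ge2$. If $n$ and $\omega$ exceed suitable constants, then $\Omega(n\min\{n,\omega\})$ queries are necessary in the worst case, even with success probability $1/2$.*

*(a) Given $0<\theta\le\nu\le1$ and an SDP satisfying (2.2), find a point of $\mathcal N$ with these parameters. Here $\omega=\sqrt\nu/\theta$.*

*(b) Given $\epsilon\in(0,1]$ and a feasible start $(\rho I,y_0,\rho I)$, find a feasible triple with $X\bullet Z\le\epsilon n\rho^2$. Here $\omega=\epsilon^{-1/2}$.*

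**Proof.** The lower bound in (a) follows from Lemma 2.1 and Theorem 4.1. In (b) it follows from weak duality and Theorem 4.2.

For the upper bounds, read all of $\mathcal A$ if $\omega>n$. Otherwise apply Theorem 5.1, in which now $\ln T=O(\ln n)$. In (b), a solution exists by (A1), and $(X_*-\rho I)\bullet(Z_*-\rho I)=0$ gives (2.3) with equality. Take $\theta=\nu=\epsilon/2$. The initial residuals vanish, so the output is feasible, and its gap is at most $(1+\gamma_2)\nu n\rho^2\le\epsilon n\rho^2$. □

## 6 Proof of Lemma 5.1

Fix a phase with $e(V_0)\le\tau$. For the analysis, continue its inner loop indefinitely, and put $\phi_j=\Phi(U_j)$. The sets $\mathcal C(V_j)$ are nested and contain $\hat U$, so

$$-\tau\le\phi_0\le\phi_1\le\dots\le\Phi(\hat U)\le\tau/4.\tag{6.1}$$

**Lemma 6.1** *Let $U=(X,Z)\in\mathcal C(V_j)$, and let $Y\succeq X,Z,X_j,Z_j$. Then*

$$\|Y^{-1/2}(X-X_j)Y^{-1/2}\|^2+\|Y^{-1/2}(Z-Z_j)Y^{-1/2}\|^2\le2(\Phi(U)-\phi_j),\tag{6.2}$$

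$$\|X^{1/2}-X_j^{1/2}\|^2+\|Z^{1/2}-Z_j^{1/2}\|^2\le\frac{4h}\tau(\Phi(U)-\phi_j).\tag{6.3}$$

**Proof.** The derivative of $\Phi$ at $U_j$ in the direction $U-U_j$ is nonnegative. Hence $\Phi(U)-\phi_j$ is at least the Bregman remainder of $\Psi$ plus $\tau/(4h)$ times that of $H$. Both remainders are nonnegative. We bound their $X$ parts from below; the $Z$ parts are treated in the same way.

Put $D=X-X_j$ and $X(t)=X_j+tD$. Since $X(t)^{-1}\succeq Y^{-1}$ for $t\in[0,1]$, the remainder of $-\ln\det$ is

$$\int_0^1(1-t)\,\mathrm{Tr}\big(X(t)^{-1}DX(t)^{-1}D\big)\,dt\ge\frac12\mathrm{Tr}(Y^{-1}DY^{-1}D).$$

This proves (6.2).

Next take orthonormal eigenpairs $(\lambda_a,p_a)$ of $X$ and $(\mu_b,q_b)$ of $X_j$. The remainder of the entropy is

$$\sum_{a,b}(p_a^\top q_b)^2\Big(\lambda_a\ln\frac{\lambda_a}{\mu_b}-\lambda_a+\mu_b\Big)\ge\sum_{a,b}(p_a^\top q_b)^2\big(\sqrt{\lambda_a}-\sqrt{\mu_b}\big)^2=\|X^{1/2}-X_j^{1/2}\|^2.$$

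Here we used $\ln x\le x-1$ at $x=\sqrt{\mu_b/\lambda_a}$. This proves (6.3). □

Define the residuals

$$R_j=P^\perp(X_j-F),\qquad R_j'=P(Z_j-F).$$

Both lie in $V_{j+1}$, and both are orthogonal to $V_j$ because $U_j\in\mathcal C(V_j)$. Also $R_j\in L^\perp$ and $R_j'\in L$. Thus all of $R_0,R_0',R_1,R_1',\dots$ are mutually orthogonal. Let $E_j$ and $E_j'$ be their normalizations, with zero residuals left as zero.

For $j\ge1$ introduce the $n\times6n$ matrix

$$G_j=\big[X_{j-1}^{1/2}\ \ X_j^{1/2}\ \ X_{j+1}^{1/2}\ \ Z_{j-1}^{1/2}\ \ Z_j^{1/2}\ \ Z_{j+1}^{1/2}\big],$$

which satisfies $\|G_j\|^2\le3T$, and the weight

$$w_j=\|G_j^\top E_jG_j\|^2+\|G_j^\top E_j'G_j\|^2.$$

**Lemma 6.2** *For $j\ge1$, we have $g(U_j)\le(\phi_{j+1}-\phi_{j-1})\,w_j$.*

**Proof.** Split the inner product defining $g$ along $L^\perp$ and $L$. Since $F,X_{j-1},Z_{j-1}\in V_j$,

$$g(U_j)=R_j\bullet(Z_j-F)+R_j'\bullet(X_j-F)=R_j\bullet(Z_j-Z_{j-1})+R_j'\bullet(X_j-X_{j-1}).$$

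Because $E_j\in L^\perp$ and $E_j\perp R_{j+1}$,

$$\|R_j\|=E_j\bullet(R_j-R_{j+1})=E_j\bullet(X_j-X_{j+1}).$$

The matrix $Y=G_jG_j^\top$ dominates all six iterates appearing in $G_j$, and $\|Y^{1/2}E_jY^{1/2}\|=\|G_j^\top E_jG_j\|$. The Cauchy–Schwarz inequality and (6.2) now give

$$\begin{aligned}
R_j\bullet(Z_j-Z_{j-1})&=\big(E_j\bullet(X_j-X_{j+1})\big)\big(E_j\bullet(Z_j-Z_{j-1})\big)\\
&\le2\sqrt{(\phi_{j+1}-\phi_j)(\phi_j-\phi_{j-1})}\ \|G_j^\top E_jG_j\|^2\\
&\le(\phi_{j+1}-\phi_{j-1})\,\|G_j^\top E_jG_j\|^2.
\end{aligned}$$

The term with $R_j'$ is bounded in the same way, using $\|R_j'\|=E_j'\bullet(Z_j-Z_{j+1})$. □

If $G_j$ were constant, Bessel's inequality would give $\sum_jw_j\le9T^2$. The next lemma shows that its movement costs only logarithms. The proof uses the dyadic decomposition of Rademacher and Menshov.

**Lemma 6.3** *If $N=2^\ell$ with $\ell\ge1$, then*

$$\Big(\sum_{j=1}^Nw_j\Big)^{1/2}\le17\,\ell\sqrt{Th}.$$

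**Proof.** Let $\mathcal M_j$ be the linear map $E\mapsto G_j^\top EG_j$, whose matrix is $G_j^\top\otimes G_j^\top$. Frobenius norms multiply under Kronecker products, so

$$\|\mathcal M_1\|\le3T,\qquad\|\mathcal M_b-\mathcal M_a\|^2\le(\|G_a\|+\|G_b\|)^2\|G_b-G_a\|^2\le12T\|G_b-G_a\|^2.$$

For $1\le a\le b$, (6.3) gives

$$\|G_b-G_a\|^2\le\frac{4h}\tau\sum_{i=-1}^1(\phi_{b+i}-\phi_{a+i}).$$

By (6.1), every family of disjoint intervals $[a,b]$ therefore satisfies

$$\sum_{[a,b]}\|\mathcal M_b-\mathcal M_a\|^2\le12T\cdot\frac{4h}\tau\cdot3\cdot\frac{5\tau}4=180\,Th.\tag{6.4}$$

For $1\le j\le N$ put $\pi_i(j)=1+2^i\lfloor(j-1)/2^i\rfloor$. Then $\pi_0(j)=j$ and $\pi_\ell(j)=1$, so

$$\mathcal M_j=\mathcal M_1+\sum_{i=0}^{\ell-1}\mathcal D_{ij},\qquad\mathcal D_{ij}=\mathcal M_{\pi_i(j)}-\mathcal M_{\pi_{i+1}(j)}.$$

Fix $i$. Each $\mathcal D_{ij}$ is either zero or equal to $\mathcal M_{a+2^i}-\mathcal M_a$ with $a=\pi_{i+1}(j)$. The corresponding intervals $[a,a+2^i]$ are disjoint. Group the indices $j$ by their interval, and apply Bessel's inequality to the orthogonal family $E_j,E_j'$ within each group. By (6.4),

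$$\sum_{j=1}^N\big(\|\mathcal D_{ij}E_j\|^2+\|\mathcal D_{ij}E_j'\|^2\big)\le180\,Th.$$

The same sum with $\mathcal M_1$ in place of $\mathcal D_{ij}$ is at most $9T^2$. Minkowski's inequality and $T\le h$ yield

$$\Big(\sum_{j=1}^Nw_j\Big)^{1/2}\le3T+\ell\sqrt{180\,Th}\le17\,\ell\sqrt{Th}.\qquad\square$$

**Proof of Lemma 5.1.** Suppose $g(U_j)>\tau/4$ for $j=1,\dots,N$, where $N=2^\ell$. By Lemma 6.2, the Cauchy–Schwarz inequality, (6.1) and Lemma 6.3,

$$\frac{N\sqrt\tau}2<\sum_{j=1}^N\sqrt{(\phi_{j+1}-\phi_{j-1})w_j}\le\sqrt{\frac{5\tau}2}\cdot17\,\ell\sqrt{Th}.$$

Thus $N/\log_2N<54\,T\sqrt{1+\ln T}$. The phase therefore ends at an index $j=O(T\ln^{3/2}T)$.

At that index, (5.1) and $H\ge0$ give $\phi_j\ge-g(U_j)\ge-\tau/4$. Every $U\in\mathcal C(V_j)$ then has

$$\Psi(U)\ge\Phi(U)-\tau/4\ge-\tau/2,$$

so $e(V_{j+1})\le e(V_j)\le\tau/2$. Finally, $\Phi(\hat U)-\phi_j\le\tau/2$, and (6.2) with $U=\hat U$ and $Y=TI$ gives the distance bound. ∎

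## 7 Concluding Remarks

We have shown that $n\min\{n,\sqrt\nu/\theta\}$ is, up to a factor $O(\ln^{5/2}n)$, the worst-case number of queries needed to reach the Zhou–Toh neighborhood, once $n$ and $\sqrt\nu/\theta$ exceed a constant. An improvement of the outer iteration bound in [17] cannot bring the total inner work below this level. The lower bound also covers neighborhoods that restrict only $\lambda_{\min}(XZ)$ and measure infeasibility in the spectral norm.

Several questions remain open. The algorithm of Section 5 is not a Newton method, and it stores every queried matrix. We do not know whether the algorithm of [17] itself can be implemented within the same query bound. Our count also treats a solve with $\mathcal A\mathcal A^*$ as one query. Without such solves, the best dependence on the conditioning of $\mathcal A$ is not determined here.

Finally, the hard instances have $m=\Theta(n^2)$ constraints and rely on off-diagonal blocks that carry $rs$ unknowns while having rank at most $2r$. They do not settle the complexity for small $m$ or for linear programming, and they do not restrict methods that read the entries of a sparse $\mathcal A$.

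## Appendix

The following standard results were used.

**(A1)** If (1.1) and (1.2) are both strictly feasible, then a solution exists. Moreover, for each $\mu>0$ there is a feasible triple with $XZ=\mu I$ [12].

**(A2)** (Pinsker) If two distributions have Kullback–Leibler divergence $K$, their total variation distance is at most $\sqrt{K/2}$.

**(A3)** (Schur) The squared moduli of the eigenvalues of $M$ sum to at most $\|M\|^2$. Hence a symmetric matrix similar to $M$ has Frobenius norm at most $\|M\|$.

**(A4)** (Lieder [8]) Let $\mathcal T$ be a nonexpansive map of a Hilbert space with a fixed point $W_*$. The iterates $W_0=0$, $W_{k+1}=\frac{k+1}{k+2}\mathcal T(W_k)$ satisfy $\|W_k-\mathcal T(W_k)\|\le2\|W_*\|/(k+1)$.
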